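# Uniform flows that serve every demand in the butterfly and the cube connected cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform flow can be scaled pair by pair to carry any demand. Its competitive ratio is the largest factor by which the resulting congestion exceeds the optimum. We show that the best competitive ratio in the $n$-dimensional butterfly (with wrap-around) and in the cube connected cycles is $4\log_2 n+O(\log\log n)$, which is doubly logarithmic in the number of vertices. No family of vertex transitive graphs of bounded degree and polylogarithmic diameter does better by more than a constant factor. In both networks, a flow of ratio $2^{o(n)}$ has at least $\frac95-o(1)$ times the optimal congestion under uniform traffic. We construct one flow which attains both constants, $4$ and $\frac95$.

## 1 Introduction

A uniform flow sends one unit between each ordered pair of vertices of a graph. Shahrokhi and Székely [12] found the least congestion of such a flow in two networks on $N=n2^n$ vertices. It is $(\frac54+o(1))n^22^n$ in the cube connected cycles $CC_n$, and half of that in the butterfly $BB_n$. A uniform flow also prescribes a way to route every other demand; that is, it is an *oblivious routing*. We ask how well a single uniform flow in these networks can serve all demands, and how much of its efficiency under uniform traffic must be given up for this.

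Oblivious routing through a random intermediate vertex goes back to Valiant and Brebner [15]. Fractional flows are needed, since an integral flow in a graph of bounded degree has congestion $\Omega(\sqrt N)$ on some permutation [4]. Räcke [10, 11] proved that every graph has a flow of competitive ratio $O(\log N)$, and this order is necessary in the square mesh [3, 8]. The best ratio of a given graph can be computed by linear programming [2]. For $CC_n$ and $BB_n$ we know of no earlier upper bound below $O(\log N)$, and of no unbounded lower bound.

In Section 3 we bound the ratio of an arbitrary vertex transitive graph from below (Theorem 1). For bounded degree and polylogarithmic diameter the bound is $\Omega(\log\log N)$.

Section 4 collects the structural facts on the two networks. Section 5 contains the main result (Theorems 2 and 3): the best ratio $\rho_G$ of either network satisfies

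$$4\log_2 n-O(\log\log n)\le\rho_G\le 4\log_2 n+O(1).$$

The upper bound routes through a hierarchy of subnetworks, a method introduced for meshes in [8] and generalized in [10]. The subnetworks are familiar from the geometry of lamplighter groups [5, 9], whose approximation by random spanning trees is studied in [16]. These ideas account for the order $\log n$ of the upper bound. The constant needs a particular choice of routes, and most of the work is in the matching lower bound. That bound holds for all uniform flows. In this it differs from bounds obtained through transportation cost spaces (see [7]), which apply to linear routings and to routings along trees.

Section 6 returns to uniform traffic. We show that a ratio of $2^{o(n)}$ forces the constant $\frac54$ of [12] up to $\frac94$ (Theorem 4), and that $\frac94$ is attained by a flow of asymptotically optimal ratio. That oblivious routing can force long paths was shown for other networks by Valiant [14], and related trade-offs are studied in [1, 13].

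## 2 Definitions

Let $G=\langle V,E\rangle$ be a finite connected graph with $N\ge2$ vertices. For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one end in $A$. We write $\log$ for $\log_2$.

A *uniform flow* $f$ assigns to each ordered pair $s\ne t$ a probability distribution on the $st$ paths. Let $f_{st}(e)$ be the probability that this path uses $e$, and put $f_{ss}=0$. A *demand* is a nonnegative function $w$ on $V\times V$. The *load* of $e$ and the *congestion* are

$$f(w,e)=\sum_{s,t}w(s,t)f_{st}(e),\qquad \mu_f(w)=\max_e f(w,e).$$

Put $\mathrm{opt}(w)=\min_f\mu_f(w)$. For $w\equiv1$ we write $\mu_f$ and $\mu_G$ for $\mu_f(w)$ and $\mathrm{opt}(w)$, as in [12]. The *competitive ratio* $\rho_f$ is the least $\rho$ such that $\mu_f(w)\le\rho\cdot\mathrm{opt}(w)$ for all $w$. Finally, $\rho_G=\min_f\rho_f$.

In constructions we use walks, and count their edges with multiplicity. Erasing loops turns them into paths and increases no load. If random walks from $s$ and from $t$ have the same distribution of end vertex, we can *join* them: we couple them so that they end together, and follow the first and then the reverse of the second.

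## 3 Competitive ratios and vertex transitivity

**Theorem 1** *There is an absolute constant $c>0$ such that every connected vertex transitive graph with $N$ vertices, degree $\Delta$ and diameter $D$ has*

$$\rho_G\ge\frac c\Delta\log\frac{\log N}{\log(2\Delta D)}.$$

**Proof.** Let $\beta(r)$ be the size of a ball of radius $r$, and put $g(r)=\beta(r)/r$. We begin with two standard estimates.

Route one unit between all ordered pairs at distance at most $r$, splitting it equally among the shortest paths. The load is constant on each edge orbit, and an orbit has at least $N/2$ edges. So no load exceeds $2r\beta(r)$; this is the averaging argument of [12, Theorem 1]. In particular $\mu_G\le2DN$. If $\beta(r)\ge2|A|$, then $A$ separates at least $|A|\beta(r)$ of the pairs, which gives the inequality of Coulhon and Saloff-Coste [6]:

$$|\partial A|\ge\frac{|A|}{2r}\qquad\text{if }\beta(r)\ge2|A|.\tag{1}$$

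Next let $1\le r<R\le D+1$. A ball of radius $R-1$ contains $\lceil (R-r)/(2r+1)\rceil\ge R/(4r)$ disjoint balls of radius $r$, centered on a shortest path. Hence

$$g(r)\le4\beta(R-1)/R.\tag{2}$$

Put $K=\log(2D(\Delta+1))$, and let $m$ be the number of integers $i\ge0$ with $2\cdot4^iK\le\log(N/2)$. For $0\le i<m$, let $r_i$ be the least power of two with $\log\beta(r_i)\ge4^iK$. Since $\beta(2r)\le\beta(r)^2$, we have $\log\beta(r_i)<2\cdot4^iK$. Thus $\beta(r_i)\le N/2$, $r_i<D$ and $\beta(r_{i+1})\ge2D\beta(r_i)$. Therefore both $r_i$ and $g(r_i)$ at least double when $i$ increases by one.

For $o\in V$, let $b_o(s)$ be the sum of $1/r_i$ over those $i$ for which $s$ is within distance $r_i$ of $o$. Put $w_o(s,t)=b_o(s)/N$. We claim that $\mathrm{opt}(w_o)\le52$.

By (2), $b_o(V)\le8N/D$. Let $0<|A|\le N/2$, and let $R$ be least with $\beta(R)\ge2|A|$. By (1) and (2),

$$b_o(A)\le\sum_{r_i\ge R}\frac{|A|}{r_i}+\sum_{r_i<R}g(r_i)\le\frac{18|A|}R\le36|\partial A|,\qquad \frac{b_o(V)|A|}N\le16|\partial A|.$$

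By the max-flow min-cut theorem, the mass $b_o$ can be spread evenly over $V$ with congestion at most $36$. Sending it from there to an independent uniform destination costs at most $\mu_Gb_o(V)/N^2\le16$. This proves the claim.

Now take any $f$. For each $s$ and $i$, at least half of the vertices $t$ are farther than $r_i$ from $s$. Each path from $s$ to such a $t$ contains at least $r_i$ vertices $o$ within distance $r_i$ of $s$. Consequently

$$\sum_o\sum_{e\ni o}f(w_o,e)\ge Nm/2,$$

and $\rho_f\ge m/(104\Delta)$. The theorem follows from $m\ge\frac12\log\frac{\log N}{\log(2\Delta D)}-O(1)$ and $\rho_f\ge1$. □

## 4 Blocks in the cube connected cycles and the butterfly

From now on $G$ is $CC_n$ or $BB_n$, and $n$ is large. The vertices are the pairs $(U,i)$, where $U\subseteq Z_n$ and $i\in Z_n$. We also view $U$ as a vector of $n$ binary coordinates. Both graphs have the edges $(U,i)(U,i+1)$. In addition, $CC_n$ has the *cubic* edges $(U,i)(U\triangle\{i\},i)$, and $BB_n$ has the edges $(U,i)(U\triangle\{i+1\},i+1)$.

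To treat the two together, let $H=G$ for the butterfly, and let $H$ be $G$ with its cubic edges contracted for the cube connected cycles. In both cases $E(H)\subseteq E(G)$. Put

$$\kappa=\frac{nN^2}{|E(H)|}=\begin{cases}n^22^{n-1}&\text{for }BB_n,\\ n^22^n&\text{for }CC_n.\end{cases}$$

Theorems 3 and 4 of [12] say that $\mu_G=(\frac54+o(1))\kappa$.

We call $i$ the *level* of $(U,i)$. The edges between levels $i$ and $i+1$ form a *slot*. Each vertex of $H$ has two edges to the left (the preceding level) and two to the right. A *run* is a random walk in $H$ which keeps one direction and chooses each edge by a fair coin. A *tour* is a concatenation of independent runs of prescribed directions and lengths.

An *arc* $I=[l,r]$, of length $r-l<n$, consists of the levels $l,\dots,r$ and the slots between them. The components of this part of $H$ are the *$I$-blocks*. A block of an arc of length zero is a single vertex.

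**Lemma 1** *(i) A block of an arc of length $\sigma$ has $2^\sigma$ vertices on each of its levels, and at most $4\cdot2^\sigma$ edges leave it. A run across the arc, started at any vertex at one end of the block, finishes uniformly on the other end.*

*(ii) If each vertex of a level holds mass at most $m$, then one step of a run puts at most $m/2$ on each edge of the slot and at most $m$ on each vertex of the next level. A run of at least $n$ steps finishes uniformly on its level.*

*(iii) Suppose that the lengths of $I$ and $J$ have sum less than $n$. Two vertices in a common $I$-block and in a common $J$-block are in a common $(I\cap J)$-block.*

**Proof.** Vertices $(U,i)$ and $(W,j)$ with levels in $[l,r]$ are in a common block exactly when $U\triangle W$ is contained in $\{l+1,\dots,r\}$ for $BB_n$, or in $\{l,\dots,r\}$ for $CC_n$. Each step of a run replaces one coordinate by a random bit, and successive steps treat successive coordinates. All the assertions follow. In (iii), the assumption ensures that $I\cap J$ is an arc. □

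**Lemma 2** *Let a weighted family of tours put load at most $\lambda$ on each edge of $H$. Suppose that the starts and finishes at any one vertex have expected total weight at most $\eta$. Then the tours lift to walks in $G$ with congestion at most $\lambda+\eta$, for any prescribed lifts of their end vertices.*

**Proof.** Only the cubic edge of $CC_n$ contracted to a vertex $v$ needs attention. The two edges leaving $v$ in a given direction are attached to different ends of it. So an intermediate visit to $v$ uses it with probability $\frac12$. These visits have total weight at most $2\lambda$, since each uses two of the four edges at $v$, counted with multiplicity. A start or a finish uses the cubic edge at most once. □

Put $M=\lfloor n/10\rfloor$. If a set of vertices lies in one block of an arc of length at most $M$, then by Lemma 1(iii) there is a least such arc. We call it the *span* of the set; otherwise the span is undefined. We write $\mathrm{sp}(X,v)$ and $\mathrm{sp}(X,e)$ for the span of a set $X$ together with a vertex $v$ or with the ends of an edge $e$. When dealing with spans we number the nearby levels by consecutive integers.

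**Lemma 3** *Let $X$ be a block. Let $e=zz'$ have $z$ on level $y$ and $z'$ on level $y+1$, and let $\mathrm{sp}(X,e)=[l,r]$.*

*(i) The edge $e$ is of exactly one of the following kinds for $X$:*

- *inner: $\mathrm{sp}(X,z)=\mathrm{sp}(X,z')=[l,r]$;*
- *left: $y=l$, $\mathrm{sp}(X,z)=[l,r]$ and $\mathrm{sp}(X,z')=[l+1,r]$;*
- *right: $y+1=r$, $\mathrm{sp}(X,z)=[l,r-1]$ and $\mathrm{sp}(X,z')=[l,r]$.*

*(ii) Let $\alpha,\gamma$ be real functions on the levels. For a vertex $v$ on level $x$ with $\mathrm{sp}(X,v)=[l_v,r_v]$, put*

$$\psi(v)=\frac{(r_v-x)\alpha(r_v)+(x-l_v)\gamma(l_v)}{r_v-l_v}.$$

*If $X$ is a single vertex, assume that $\alpha$ and $\gamma$ agree on its level, and let $\psi$ take this value there. Then $|\psi(z)-\psi(z')|$ equals $|\alpha(r)-\gamma(l)|/(r-l)$ if $e$ is inner, and $0$ otherwise.*

**Proof.** As sets of levels, $[l,r]=\mathrm{sp}(X,z)\cup\{y+1\}=\mathrm{sp}(X,z')\cup\{y\}$. If $y+1\notin\mathrm{sp}(X,z)$, then $X$ lies on levels at most $y$. So $y\in\mathrm{sp}(X,z')$, and $e$ is right. Symmetrically, $e$ is left if $y\notin\mathrm{sp}(X,z')$. In the remaining case $e$ is inner.

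Both ends of a left edge have the value $\alpha(r)$, and both ends of a right edge have the value $\gamma(l)$. Across an inner edge only $x$ changes. □

## 5 Optimal competitive ratios in $CC_n$ and $BB_n$

We first give the construction. Its parameter $q$ controls the length of the routes.

**Block Flow Algorithm**

INPUT: $G$, and an integer $q$ with $1\le q\le n$.

OUTPUT: A uniform flow $f$.

1. Divide the levels into $q$ *top arcs* of sizes as equal as possible, starting at a uniformly random level. Recursively divide each arc with more than one level into two *children* of sizes as equal as possible. The *port* of a child is its end next to its sibling. The port of a top arc is its right end.
2. The *climb* from a vertex starts at the arc consisting of its level. From the port of a child $I$ of $J$, it runs through the sibling of $I$ to the far end of $J$. If this is not the port of $J$, it runs back across $J$. We call this the *stage* of $I$.
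3. If $s$ and $t$ lie in a common $J$-block for some arc $J$ of the hierarchy, take the smallest such $J$. Let both climb to the port of $J$, and join the tours.
4. Otherwise let both climb to the ports of their top arcs, and let $h'\le n/2$ be the cyclic distance of these ports. The tour of $s$ continues with a run of $n+h'$ steps which finishes on the level of the other port. The tour of $t$ continues with a run of $n$ steps to the right. Join the tours.
5. Lift the walks to $G$ and erase loops.

**End.**

**Theorem 2** *The Block Flow Algorithm constructs a uniform flow with*

$$\rho_f\le4\log n+O(q)\qquad\text{and}\qquad\mu_f\le\Big(\frac94+O(1/q)\Big)\kappa.$$

**Proof.** When a climb has completed its stages up to $J$, it is uniform on the port level of its $J$-block. To see this by induction, let $I$ be, say, the left child of $J$. By Lemma 1(i), the uniform distribution on the right end of an $I$-block is that of a run across $I$. Its continuation is a run across $J$, so it is uniform on the right end of the $J$-block. The run back, if needed, is uniform on the left end. This justifies the joining in Step 3, and Lemma 1(ii) justifies it in Step 4.

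It suffices to bound the ratio for each fixed hierarchy. Let $\mathrm{opt}(w)=1$, and let $X$ be an $I$-block, where $I$ is an arc of the hierarchy of length $\sigma$. A tour starting in $X$ continues past the port of $I$ only if $X$ separates its pair, and whether it continues depends only on the pair. The demand separated by $X$ is at most $|\partial X|\le4\cdot2^\sigma$. Hence the continuing tours put mass at most $4$ on each vertex of the port. By Lemma 1(ii), each passage of the stage of $I$ through a slot puts load at most $2$ on each of its edges.

Of the two children of $J$, exactly one needs the run back. Their two stages together pass twice through each slot of $J$, except that they pass three times through the slot between the children. A slot lies in at most $\lceil\log n\rceil$ arcs of the hierarchy, and it is the exceptional slot of at most one. The runs of Step 4 from one top arc pass through a slot at most twice in each direction. So the load of an edge of $H$ is at most

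$$4\lceil\log n\rceil+2+8q.$$

The tours starting at a vertex have weight $O(1)$, because degrees are bounded. Tours finish only on ports, and a level is the port of at most three arcs. By the mass bound above, the tours finishing at a vertex have weight $O(q)$. Lemma 2 gives the bound on $\rho_f$.

Now take $w\equiv1$. A climb has length $O(n/q)$. If the levels of $s$ and $t$ have cyclic distance $h$, their two tours have total length at most $2n+h+O(n/q)$. The mean of $h$ is at most $n/4$.

The construction commutes with the maps $(U,i)\mapsto(U\triangle T,i)$, and each step is a fair choice. So the edges of a slot have equal loads, and the random starting level makes all slots alike. Each edge of $H$ therefore has load at most $(\frac94+O(1/q))nN^2/|E(H)|$. By the same symmetry Lemma 2 applies with $\eta=O(N)=O(\kappa/n)$. □

For the lower bound we define a demand $w_e$ for every edge $e$ of $H$. Each $w_e$ will be easy to route, but every flow will overload some $e$ under $w_e$. Fix a representative in $G$ of each vertex of $H$, and regard demands on $H$ as demands between representatives. Put

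$$k_0=\lceil\log^2n\rceil,\qquad k_1=\lfloor n/\log n\rfloor,\qquad\Lambda=\sum_{k=k_0}^{k_1}\frac1k=\ln n-O(\log\log n).$$

The *sources* of $w_e$ are the vertices $s$ for which $\mathrm{sp}(s,e)$ is defined. There are at most $n^22^M$ of them. Suppose that $s$ lies $a$ levels from the left end of this span and $b$ levels from the right end, and put $\sigma=a+b$. For each $k$ with $k_0\le k\le k_1$, the source $s$ sends those *packets* of Table 1 whose conditions hold. Here the kind of $e$ is taken for the block $\{s\}$. The demand $w_e(s,t)$ is the expected weight that $s$ sends to $t$.

| Type | Condition | Weight | Destination |
|---|---|---|---|
| 1 | $e$ right and $a<b=k$, or $e$ left and $b<a=k$ | $2/k$ | uniform in $V(H)$ |
| 2 | $e$ inner and $\min(a,b)<k\le\max(a,b)$ | $1/(k\sigma)$ | uniform in $V(H)$ |
| 3 | $e$ not inner and $\min(a,b)<k$ | $1/(kM)$ | uniform in $V(H)$ |
| 4 | $e$ inner, $a>0$ and $b>k$ | $1/(k\sigma)$ | end of a rightward run of $k$ steps |
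| 5 | $a=0$ and $b\le k$ | $1/k^2$ | end of a rightward run of $k$ steps |

Table 1. *The packets of the demand $w_e$*

**Lemma 4** *For every uniform flow $f$ in $G$ there is an edge $e$ of $H$ with*

$$f(w_e,e)\ge2\Lambda-1-O(\rho_f/\log n).$$

**Proof.** Fix $s$ and $k$, and give $s$ the level $0$. Let $g_i(e)$ be $k$ times the weight of the corresponding packet of type $i$ in $w_e$, or $0$ if there is none. Sums over $e$ range over $E(H)$. We use three functions which fall from $1$ to $0$ along a route from $s$.

First, let $\varphi_1(v)=1$ if $\mathrm{sp}(s,v)\subseteq[-k+1,k-1]$, and $\varphi_1(v)=0$ otherwise. By Lemma 3(i), $\varphi_1$ changes by $g_1(e)/2$ across $e$.

Second, take $\psi$ from Lemma 3(ii) with $X=\{s\}$, where $\alpha(r)$ is the indicator of $r<k$ and $\gamma(l)$ is the indicator of $-l<k$. Put

$$\varphi_2(v)=\Big(1-\frac{r_v-l_v}M\Big)\psi(v),$$

and put $\varphi_2(v)=0$ if the span is undefined. If $\varphi_2$ is nonzero at an end of $e$, then $\mathrm{sp}(s,e)$ is defined. Across an inner edge $\varphi_2$ changes by at most $g_2(e)$. Across a left or right edge it changes by $\alpha(b)/M$ or $\gamma(-a)/M$, which is at most $g_3(e)$.

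Both functions equal $1$ at $s$. They vanish at a uniformly random $t$ with probability $1-2^{-\Omega(n)}$. Therefore

$$\mathbf E_t\sum_e(g_1+g_2+g_3)(e)f_{st}(e)\ge3-2^{-\Omega(n)}.\tag{3}$$

Third, let $X$ be the $[0,k]$-block of $s$, and let $t$ be the end of a rightward run of $k$ steps from $s$. Take $\psi$ from Lemma 3(ii) for this $X$, where $\alpha(r)$ is the indicator of $r=k$ and $\gamma(l)$ is the indicator of $l<0$. Then $\psi(s)=1$ and $\psi(t)=0$. Among the edges for which $\mathrm{sp}(X,e)=[l,r]$ is defined, $\psi$ changes across two classes only. It changes by $1/k$ across the edges of $X$, and by $1/(r-l)$ across the inner edges with $l<0$ and $r>k$.

Since $\mathrm{sp}(X,v)=\mathrm{sp}(s,v)\cup[0,k]$, an edge of the second class is inner for $s$ as well, with the same span. So the change is at most $g_4(e)+g_5(e)$. The span $\mathrm{sp}(X,e)$ is defined along every walk of length at most $M-k$ from $s$. Markov's inequality for the length of the route in $H$ now gives

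$$\mathbf E_t\sum_e(g_4+g_5)(e)f_{st}(e)\ge1-\frac1{M-k}\,\mathbf E_t\sum_ef_{st}(e).\tag{4}$$

To estimate the last term, let every vertex send one unit to the end of a rightward run of $k$ steps. By Lemmas 1(ii) and 2, this demand has optimum at most $k/2+2\le k$. As $|E(H)|=2|V(H)|$, the mean over $s$ of $\mathbf E_t\sum_ef_{st}(e)$ is at most $2\rho_fk$.

Add (3) and (4), divide by $k$, and sum over $s$ and $k$. We obtain

$$\sum_ef(w_e,e)\ge|V(H)|\Big(4\Lambda-1-\frac{2\rho_fk_1}{M-k_1}\Big).$$

Division by $|E(H)|$ finishes the proof. □

**Lemma 5** *For every edge $e$ of $H$, $\mathrm{opt}(w_e)\le\frac12\ln2+O(1/\log n)$.*

**Proof.** A *long run* has a uniformly random length in $\{n,\dots,2n-1\}$, so it finishes uniformly on $V(H)$. Call a source *extreme* if $ab=0$. We route the packets as follows.

A packet of type 4 follows the run that defines it. A packet of type 5 has a source with $a=0$, and its destination is a source with $b=0$. We start a long run at each of the two and join them. The other packets follow long runs.

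A long run from an extreme source goes left if $a=0$, and right if $b=0$. At any other source, half of each packet of type 1 goes in each direction. Packets of types 2 and 3 go towards the nearer end of the span, with ties broken arbitrarily.

The weight starting at a vertex is $O(1/k_0+\Lambda/M)$, since $\sigma\ge k$ in types 2 and 4. By Lemma 1(ii), the weight finishing at a vertex is $O(1/k_0)$. In view of Lemma 2, it suffices to bound the load of an arbitrary edge $e'$ of $H$.

After $2M$ steps a run is at any given vertex with probability at most $2^{-2M}$. All later steps of all runs thus contribute $O(n^32^{-M})$, and we disregard them.

Extend $e'$ at both ends by independent outward runs of $2M$ steps, and call the resulting random path $Q$. Consider a fixed path of $j\le2M$ edges which keeps one direction and has $e'$ as its last edge. A run in that direction from its first vertex follows it with probability $2^{-j}$. The path lies in $Q$ with probability $2^{-(j-1)}$. Hence the load of $e'$ is at most $\frac12\mathbf E\,W(Q)$, where $W(Q)$ is the total weight of the runs which start on $Q$, head towards $e'$, and are long enough to cross its slot. We must show that $\mathbf E\,W(Q)\le\ln2+O(1/\log n)$.

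*Extreme sources.* There are $2^j$ equally likely choices for the vertex of $Q$ which lies $j$ steps beyond the right end of $e'$. Let $x$ be its level. At most one choice is a source with $a=0$. Indeed, two such sources share an $[x-j,x]$-block and also the $[x,x+M]$-block of $e$, so they coincide by Lemma 1(iii). The same holds on the left for $b=0$. In expectation, at most four extreme sources contribute to $W(Q)$, and they contribute $O(1/\log n)$.

*Other sources.* Fix $Q$. We claim that $e$ has the same span and the same kind for all non-extreme sources on $Q$. Let $v,v'$ be two of them, on levels $x<x'$. Both levels are within $M$ of the slot of $e$, and $Q$ is too short to join them the long way around. So $v$ and $v'$ share an $[x,x']$-block, and Lemma 1(iii) gives

$$\mathrm{sp}(v',e)\subseteq\mathrm{sp}(v,e)\cup[x,x'].$$

The left side contains $x'+1$. Hence $\mathrm{sp}(v,e)$ contains $[x,x']$, and so it contains $\mathrm{sp}(v',e)$. By symmetry the two spans are the same arc $[l,r]$. Now $e$ is right for $v$ exactly when its right end is on level $r$ and its left end is in the $[l,r-1]$-block of $v$. This block is also that of $v'$. The left kind is symmetric, and the claim follows.

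Number the levels of the common span $0,\dots,\sigma$.

Suppose first that $e$ is not inner for these sources. Only half of each packet of type 1 heads towards $e'$, so this type contributes at most

$$\sum_{\sigma/2<k<\sigma}\frac1k\le\ln2.$$

For each $k$, at most $2k$ sources have a packet of type 3. This type contributes at most $2k_1/M=O(1/\log n)$.

Suppose next that $e$ is inner. Let $e'$ lie between levels $p$ and $p+1$, where the numbering is continued along $Q$, and put

$$F(p)=\sum_{0<x\le p<x'<\sigma}\frac1{x'-x}.$$

Type 4 contributes at most $F(p)/\sigma$. Since $F(p)=F(\sigma-1-p)$ and type 2 is symmetric under reflection, we may assume that $p<\sigma/2$. Then a source on level $x$ contributes packets of type 2 only if $p<x<\sigma/2$. Their weight is at most

$$\frac1\sigma\sum_{x<k\le\sigma-x}\frac1k\le\frac1\sigma\sum_{x\le k<\sigma-x}\frac1k=\frac{F(x)-F(x-1)}\sigma.$$

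The sum telescopes. The two types together contribute at most $F(m)/\sigma$, where $m$ is the largest integer below $\sigma/2$. Finally, at most $\min(k,\sigma-k)$ terms of $F(m)$ have $x'-x=k$. Therefore

$$F(m)\le\sum_{k=1}^{\sigma}\frac{\min(k,\sigma-k)}k\le\int_0^\sigma\min\Big(1,\frac{\sigma-u}u\Big)du=\sigma\ln2.\qquad\square$$

**Theorem 3** *For $G=CC_n$ and for $G=BB_n$,*

$$4\log n-O(\log\log n)\le\rho_G\le4\log n+O(1).$$

**Proof.** The upper bound is Theorem 2 with $q=1$. By Lemmas 4 and 5, every $f$ satisfies

$$\rho_f\Big(\frac{\ln2}2+O(1/\log n)\Big)\ge2\Lambda-1=2\ln n-O(\log\log n),$$

which is the lower bound. □

## 6 The cost under uniform traffic

The routes of Theorem 2 have mean length about $\frac94n$ in $H$ when $q$ is large, against $\frac54n$ for the routes of [12]. We show that the additional length is necessary even for a very weak competitive ratio.

**Theorem 4** *Every uniform flow $f$ in $CC_n$ or $BB_n$ has*

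$$\mu_f\ge\Big(\frac94-O\Big(\frac{\log(n\rho_f)}n\Big)\Big)\kappa.$$

**Proof.** Put $j=\lceil\log(n^2\rho_f)\rceil$. We may assume that $j\le n/10$, since otherwise the assertion is empty. Choose $s,t$ independently and uniformly in $V(G)$, and choose their path according to $f$. We count its crossings of the $n$ slots.

The slots which are not crossed are consecutive. If there are more than $j$ of them, then $s$ and $t$ agree in $j$ consecutive coordinates. This has probability at most $n2^{-j}\le1/n$.

Suppose that at least $2j+1$ slots are crossed exactly once. Contract the other slots in the cycle of levels. The path then traverses every edge of the resulting cycle exactly once. So it crosses these slots in cyclic order and in one direction. Let $c$ be the $(j+1)$st of them in time. The part of the network between the first of them and $c$ is never visited after $c$ is crossed. The part between $c$ and the last of them is never visited before.

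Let $A$ be the set of coordinates which can be changed in the $j$ slots (for $BB_n$) or on the $j$ levels (for $CC_n$) immediately behind $c$. Define $B$ in the same way ahead of $c$. Let $u$ be the left end of the edge on which the path crosses $c$. Then $u$ agrees with $t$ on $A$ and with $s$ on $B$. Thus, in $Z_2^j$,

$$u|_A+u|_B=t|_A+s|_B.\tag{5}$$

Fix $c$, the direction, and the value $\xi$ of the right side of (5). Give unit demand to each pair with $t|_A+s|_B=\xi$. Every vertex sends and receives $N2^{-j}$ units. Routing through a uniform intermediate vertex [15] shows that this demand has optimum at most $2^{1-j}\mu_G=O(2^{-j}nN)$.

At most $2^{n-j+1}$ edges of $c$ have a left end with $u|_A+u|_B=\xi$. So the expected number of these pairs whose paths use such an edge is $O(\rho_f4^{-j}N^2)$. Sum over the $2^j$ values of $\xi$ and the $2n$ choices of slot and direction. The probability that more than $2j$ slots are crossed exactly once is $O(n\rho_f2^{-j})=O(1/n)$.

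With probability $1-O(1/n)$, therefore, all but at most $3j$ slots are crossed at least twice. Let $h$ be the cyclic distance between the levels of $s$ and $t$. At least $h$ slots are crossed an odd number of times, so on this event the path contains at least $2n+h-6j$ edges of $H$. The mean of $h$ is $n/4-O(1)$. The total load on $E(H)$ is thus at least $N^2(\frac94n-O(j))$, and we divide by $|E(H)|$. □

**Corollary** *Let $G$ be $CC_n$ or $BB_n$, and let $n\to\infty$.*

*(i) If $\rho_f=2^{o(n)}$, then $\mu_f\ge(\frac95-o(1))\mu_G$.*

*(ii) If $\mu_f\le(\frac95-\varepsilon)\mu_G$ for a fixed $\varepsilon>0$, then $\rho_f\ge2^{\Omega(\varepsilon n)}$.*

*(iii) There is a uniform flow with $\rho_f=(1+o(1))\rho_G$ and $\mu_f=(\frac95+o(1))\mu_G$.*

**Proof.** Recall that $\mu_G=(\frac54+o(1))\kappa$. Parts (i) and (ii) follow from Theorem 4. For (iii), take $q=\lceil\log\log n\rceil$ in Theorem 2, and apply Theorem 3 and part (i). □

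## References

[1] D. Amir, T. Wilson, V. Shrivastav, H. Weatherspoon, R. Kleinberg, and R. Agarwal, Optimal oblivious reconfigurable networks, arXiv:2111.08780, 2021.

[2] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke, Optimal oblivious routing in polynomial time, Proc. 35th ACM Symp. on Theory of Computing, 2003, 383–388.

[3] Y. Bartal and S. Leonardi, On-line routing in all-optical networks, Theoretical Computer Science 221 (1999), 19–39.

[4] A. Borodin and J. E. Hopcroft, Routing, merging, and sorting on parallel models of computation, J. Comput. System Sci. 30 (1985), 130–145.

[5] N. Brodskiy, J. Dydak, and U. Lang, Assouad–Nagata dimension of wreath products of groups, Canad. Math. Bull. 57 (2014), 245–253.

[6] T. Coulhon and L. Saloff-Coste, Isopérimétrie pour les groupes et les variétés, Rev. Mat. Iberoamericana 9 (1993), 293–314.

[7] C. Gartland and M. Ostrovskii, Lower estimates for $L_1$-distortion of transportation cost spaces, arXiv:2602.14852, 2026.

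[8] B. M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann, Exploiting locality for data management in systems of limited bandwidth, Proc. 38th IEEE Symp. on Foundations of Computer Science, 1997, 284–293.

[9] A. Naor and Y. Peres, Embeddings of discrete groups and the speed of random walks, arXiv:0708.0853, 2007.

[10] H. Räcke, Minimizing congestion in general networks, Proc. 43rd IEEE Symp. on Foundations of Computer Science, 2002, 43–52.

[11] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, Proc. 40th ACM Symp. on Theory of Computing, 2008, 255–264.

[12] F. Shahrokhi and L. A. Székely, Constructing integral uniform flows in symmetric networks with application to the edge-forwarding index problem, manuscript of August 29, 1998; Discrete Appl. Math. 108 (2001), 175–191.

[13] B. Towles, W. J. Dally, and S. Boyd, Throughput-centric routing algorithm design, Proc. 15th ACM Symp. on Parallel Algorithms and Architectures, 2003, 200–209.

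[14] L. G. Valiant, Optimality of a two-phase strategy for routing in interconnection networks, IEEE Trans. on Computers C-32 (1983), 861–863.

[15] L. G. Valiant and G. J. Brebner, Universal schemes for parallel communication, Proc. 13th ACM Symp. on Theory of Computing, 1981, 263–277.

[16] On random spanning line and spanning tree approximations, preprint, arXiv:2612.25887, 2026.
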